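# A Few Ancilla Qubits Make the Swap Test Optimal for Online Quantum State Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In online quantum state learning, a learner predicts $n$-qubit states against adversarial measurements. Chen and Wang (2020) regularize with the Tsallis-2 entropy, which a Swap test on two copies can measure. Their regret for $T$ measurements of rank at most $M$ is $O(\sqrt{MT})$, whereas the minimax regret is $\Theta(\sqrt{T\log M})$. We ask whether this gap is the price of using the Swap test. First, we show that an ancilla with $J$ basis states gives a convex two-copy cost with regret $O(\sqrt{JM^{1/J}T})$. One extra qubit thus replaces $M$ by $\sqrt M$, and $\lceil\log n\rceil$ qubits reach the minimax rate. Second, our prediction is a mixture of $J$ Tsallis-2 predictions, and we prove a nearly matching lower bound for all such mixtures, however their weights and learning rates adapt. In particular, no learning-rate rule improves the order of the original bound. Finally, for general convex Swap-test costs and unrestricted measurements, $\Theta(\log\log n)$ ancilla qubits are necessary and sufficient for the minimax rate.

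## 1 Introduction

A full description of a many-qubit state is too expensive to learn, but its measurement statistics can be predicted. Aaronson et al. [ACH+18] showed that this remains true when an adversary chooses the measurements one at a time. Their Regularized Follow-the-Leader (RFTL) algorithm uses the von Neumann entropy and has regret $O(\sqrt{nT})$. For measurements of rank at most $M$, Bansal and Liu [BL26] proved that the minimax regret is $\Theta(\sqrt{T\log M})$ once $T\ge\log M$. They use a Schatten-norm regularizer, paralleling the classical result of [KP16].

If a variational circuit is to prepare the prediction, its regularizer has to be evaluated on the device. Neither of the above regularizers is a polynomial in the state. Work on Gibbs states handles the entropy by series expansions [CLW20, WLW21], or by a special ansatz that loads the spectrum into $n$ further qubits [CSG+23]. Chen and Wang [CW20] instead use the Tsallis-2 entropy $1-\operatorname{Tr}\omega^2$, which needs only a Swap test [BCWW01]. To our knowledge, their bound $2\sqrt{MT}$ is still the best for a cost of this kind. For unrestricted measurements it is exponential in $n$.

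There are two natural ways to try to remove this loss while keeping the Swap test.

- One can adapt the learning rate to the data, or mix the predictions made with several learning rates.
- One can let the circuit prepare a few extra qubits and measure them alongside the Swap test.

We determine what each of these can achieve.

- We give a flagged Tsallis-2 regularizer with regret at most $2\sqrt{(2J-1)M^{1/J}T}$, using $\lceil\log J\rceil$ ancilla qubits. The case $J=1$ is the bound of [CW20]. The case $J=\lceil\log M\rceil$ is minimax optimal up to a constant. (Section 3)
- For every fixed $J$, the best regret of an adaptive mixture of $J$ Tsallis-2 predictions is $\Theta(\min\{T,M^{1/(2J)}\sqrt T\})$. The minimax rate requires $\Theta(\log M)$ of them. (Section 4)
- For general Swap-test costs, the best exponent of $M$ decays doubly exponentially in the number of ancilla qubits, which gives the $\Theta(\log\log n)$ threshold. The lower bound allows the cost to be redesigned in every round. (Section 4)

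Euclidean methods with prescribed geometries and step sizes are known to be suboptimal on $\ell_1$-type domains [LD19, GMS26]. Our lower bounds allow arbitrary dependence on the history. They use only diagonal measurements, so they also apply to prediction with expert advice. Learning rates are commonly aggregated in order to match the best one, as in [vEK16]. Here the mixture has an exponentially better dependence on $M$ than any single rate. Swap tests conditioned on an ancilla appear in [AM22], where they are used to approximate convex roofs.

## 2 Preliminaries and Problem Description

**Notation.** Let $\mathcal S_d$ be the set of density matrices on $\mathbb C^d$, with $d=2^n$. We assume $2\le M\le d$ and $T\ge2$. We write $\log$ for the base-two logarithm and $y_+=\max\{y,0\}$. Scalar functions act on Hermitian matrices through their eigenvalues.

**Online learning and regret.** In round $t$ the learner chooses $\omega_t\in\mathcal S_d$ as a function of the history. The adversary then reveals an operator $0\le E_t\le I$ of rank at most $M$ and a convex $1$-Lipschitz loss $\ell_t$. Other Lipschitz constants follow by scaling. We denote by $R_T$ the supremum, over all adversaries, of
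$$\sum_{t=1}^T\ell_t(\operatorname{Tr}E_t\omega_t)-\min_{\rho\in\mathcal S_d}\sum_{t=1}^T\ell_t(\operatorname{Tr}E_t\rho).$$
Put $\nabla_t=\ell_t'(\operatorname{Tr}E_t\omega_t)E_t$, where $\ell_t'\in[-1,1]$ is a subgradient, and $G_t=\nabla_1+\dots+\nabla_t$.

**Tsallis-2 leaders.** The prediction of [CW20] with learning rate $\eta\ge0$ is
$$\sigma_t(\eta)=\operatorname*{arg\,min}_{\sigma\in\mathcal S_d}\{\eta\operatorname{Tr}G_{t-1}\sigma+\operatorname{Tr}\sigma^2\}=\tfrac12(-\eta G_{t-1}-\tau I)_+,\tag{1}$$
where $\tau$ normalizes the trace. A *$J$-leader learner* predicts a convex combination of at most $J$ states $\sigma_t(\eta_{t,j})$. Its weights and rates may be arbitrary functions of the history.

**Swap-test costs.** Let $F=\mathbb C^D$ be an ancilla. For a state $\Omega$ on $\mathbb C^d\otimes F$ and a Hermitian $B$ on $F$, put $\Omega_B=\operatorname{Tr}_F[(I\otimes B)\Omega]$. Then
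$$\operatorname{Tr}\Omega_B^2=\operatorname{Tr}[(\mathrm{SWAP}\otimes B\otimes B)(\Omega\otimes\Omega)].$$
This quantity is measured by a Swap test on the two system registers together with a measurement of $B$ on each ancilla.

**Definition 1.** A *Swap-test cost* of ancilla dimension $D$ is a function
$$Q(\Omega)=\operatorname{Tr}\Omega_C+\sum_k\operatorname{Tr}\Omega_{B_k}^2,$$
where $C$ and the finitely many $B_k$ are Hermitian on $F$, and $I$ lies in the span of the $B_k$. The *$Q$-leader* with rate $\eta\ge0$ is $\operatorname{Tr}_F\Omega$ for a state $\Omega$ minimizing $\eta\operatorname{Tr}[(G_{t-1}\otimes I)\Omega]+Q(\Omega)$.

The span condition makes the leader unique. As in [CW20], a circuit preparing $\Omega$ also uses a purifying register. The cost does not act on that register, and we do not count it.

**Lemma 2.** For Hermitian $X$ on $F$, $x\ge0$ and $y\in\mathbb R$, define
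$$q(X)=\operatorname{Tr}CX+\sum_k(\operatorname{Tr}B_kX)^2,\quad f(x)=\min_{X\ge0,\ \operatorname{Tr}X=x}q(X),\quad h(y)=\operatorname*{arg\,min}_{x\ge0}\{f(x)-yx\}.$$
Then $f$ is continuous and strongly convex, and $h$ is continuous and nondecreasing. Moreover:

1. $\min\{Q(\Omega):\operatorname{Tr}_F\Omega=\omega\}=\operatorname{Tr}f(\omega)$ for every $\omega\in\mathcal S_d$.
2. The $Q$-leader is unique and equals $h(-\eta G_{t-1}-\tau I)$ for some $\tau\in\mathbb R$.

The proof is in Appendix A.1. Thus a quadratic cost on the extended system induces a regularizer on the original system that need not be quadratic.

## 3 Learning with a flagged Tsallis-2 regularizer

### 3.1 RFTL algorithm with flags and results

Let the ancilla hold a flag $j\in\{0,\dots,J-1\}$. Put $\Omega_j=\langle j|\Omega|j\rangle$ and $m=M^{1/J}$, and define the Swap-test cost
$$Q_J(\Omega)=\sum_{j=0}^{J-1}\left(m^j\operatorname{Tr}\Omega_j^2-2j\operatorname{Tr}\Omega_j\right).$$
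A higher flag earns a larger reward but pays more for purity. High flags are therefore worthwhile only for the small eigenvalues of the state.

> **Algorithm 1: RFTL with the flagged Tsallis-2 regularizer**
>
> 1. Input: $T$, $M$, $J$ and a tolerance $\varepsilon\ge0$. Set $\eta=\sqrt{(2J-1)/(mT)}$ and $G_0=0$.
> 2. For $t=1,\dots,T$:
>    - Find a state $\Omega$ that minimizes $\eta\operatorname{Tr}[(G_{t-1}\otimes I)\Omega]+Q_J(\Omega)$ to within $\varepsilon$.
>    - Predict $\omega_t=\operatorname{Tr}_F\Omega$, observe $E_t$ and $\ell_t$, and set $G_t=G_{t-1}+\nabla_t$.

**Theorem 3.** Algorithm 1 satisfies
$$R_T\le2\sqrt{(2J-1)M^{1/J}\,T}+T\sqrt{2M^{1/J}\varepsilon}.$$

The proof is in Appendix A.3. It uses the rank bound only through $\operatorname{Tr}E_t^2\le M$, so it also covers measurements of bounded Frobenius norm. Taking $J=2$ and $J=\lceil\log M\rceil$ gives the following.

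**Corollary 4.** Let $\varepsilon=0$. One flag qubit gives $R_T\le2\sqrt3\,M^{1/4}\sqrt T$. With at most $\lceil\log n\rceil$ flag qubits, $R_T\le4\sqrt{T\lceil\log M\rceil}$.

**Proposition 5.** For $\varepsilon=0$, Algorithm 1 is a $J$-leader learner.

*Proof.* The objective depends only on the blocks $\Omega_j$, whose sum is $\omega_t$. If $w_j=\operatorname{Tr}\Omega_j>0$ at the optimum, then $\Omega_j/w_j$ minimizes $\eta w_j\operatorname{Tr}G_{t-1}\sigma+m^jw_j^2\operatorname{Tr}\sigma^2$ over $\mathcal S_d$. It therefore equals $\sigma_t(\eta/(m^jw_j))$. ∎

**Remark 1.** The identity $e^y=\int(y-\tau)_+e^\tau\,d\tau$ shows that the Gibbs state predicted in [ACH+18] is a continuous mixture of Tsallis-2 leaders. Algorithm 1 replaces the exponential by a piecewise linear function with $J$ kinks.

### 3.2 Variational quantum algorithm for the flagged cost

The minimization in Algorithm 1 can use the variational loop of [CW20], with the purity estimate replaced by the following routine.

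> **Algorithm 2: One sample of the flagged cost**
>
> 1. Prepare two copies of the trial state $\Omega(\theta)$.
> 2. Measure the two flags, obtaining $j$ and $j'$.
> 3. Apply the Swap test to the two system registers, obtaining $s\in\{\pm1\}$.
> 4. Output $m^js\,\mathbf 1[j=j']-2j$.

The output has mean $Q_J(\Omega(\theta))$ and modulus at most $M+2J$. For $J\le\lceil\log M\rceil$, averaging $O(M^2/\varepsilon^2)$ samples estimates $Q_J$ to within $\varepsilon$ with constant confidence. By Theorem 3, the tolerance $\varepsilon=1/T$ at most doubles the regret bound.

**Remark 2.** The savings concern regret and qubits. The number of samples is polynomial in $M$ and $T$, and hence exponential in $n$ at full rank. The variational implementation also assumes that the ansatz and the optimizer reach the tolerance.

## 4 Learning with few leaders or few qubits

### 4.1 Trade-offs and results

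We first show that no choice of $J$ learning rates does much better than Algorithm 1.

**Theorem 6.** Let $1\le J\le(\log M)/13$ and $\kappa=\min\{J,(\log M)/J\}$. Every $J$-leader learner satisfies
$$R_T\ge\frac1{1536\,\kappa}\min\left\{T,\sqrt{JM^{1/J}\,T}\right\}.$$

The factor $\kappa$ never exceeds $\sqrt{\log M}$. It is bounded when $J$ is fixed and when $J$ is proportional to $\log M$. For $J=1$, every learning-rate rule in (1) has regret $\Omega(\min\{T,\sqrt{MT}\})$. The factor $\kappa$ also does not affect the order of the number of leaders needed for a given regret.

**Corollary 7.** Let $K\ge32\log M$ and $T>1536^2K\log M$. The least $J$ for which some $J$-leader learner has $R_T\le\sqrt{KT}$ is
$$\Theta\left(\left\lceil\frac{\log M}{\log(K/\log M)}\right\rceil\right).$$

The cost $Q_J$ spends one ancilla dimension on each leader. General Swap-test costs can use the ancilla exponentially more efficiently.

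**Theorem 8.**

(a) Let $s\ge1$ be an integer and $p=2^{s+1}$. For all $d,M,T$, there are a Swap-test cost $Q$ of ancilla dimension $2s+1$ and a fixed rate such that predicting the $Q$-leader gives
$$R_T\le4\sqrt{p\,M^{1/(p-1)}\,T}.$$

(b) There is an absolute constant $c$ with the following property. Let $M\ge4$. Suppose that in every round a learner predicts the leader of a Swap-test cost of ancilla dimension at most $D$, where the cost and the rate may depend on the history. Then
$$R_T\ge\frac1{256}\min\{T,M^\gamma\sqrt T\},\qquad\gamma=2^{-cD^2}.$$

**Corollary 9.** Let $M=2^n$ with $n\ge2$. A Swap-test cost with $\log\log n+O(1)$ ancilla qubits achieves $R_T=O(\sqrt{nT})$. Conversely, for fixed $a>0$, achieving $R_T\le n^a\sqrt T$ at any horizon $T>2^{16}n^{2a}$ with Swap-test costs requires $\frac12\log\log n-O_a(1)$ ancilla qubits.

*Proof.* In (a), take the least $s$ with $p-1\ge n$. Then $p=O(n)$ and $2s+1=O(\log n)$. For the converse, (b) gives $2^{n\gamma}\le256n^a$, so $cD^2\ge\log n-\log\log n-O_a(1)$. ∎

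**Remark 3.** The cost in (a) contains a large penalty weight, which we do not quantify. It serves to determine the order of the qubit count. Algorithm 1 is the version with explicit weights.

### 4.2 Regret Analysis

Both lower bounds use the same adversary. Call a learner *monotone* if $\omega_t=h_t(-G_{t-1})$ for nondecreasing functions $h_t:\mathbb R\to[0,\infty)$, which may depend on the history. By (1) and Lemma 2, the learners in Theorems 6 and 8(b) are monotone.

The adversary forms groups of basis vectors of geometrically increasing sizes. It rewards any group that the learner neglects, which forces $h_t$ to take values on many scales within a short interval. It also rewards the two halves of each group alternately, which forces $h_t$ to be nearly flat at each of those values.

**Lemma 10.** Let $1\le r\le N$ and $b\ge64N/r$ be integers with $4b^{N-1}\le M$, and put $d_i=b^{i-1}$. Suppose that a monotone learner has $R:=R_T\le rT/(256N)$. Then, in some round $t$ of some play, there are a function $g(v)=h_t(y_0+v/2)$, a set $\mathcal G\subseteq\{1,\dots,N\}$ with $|\mathcal G|\ge N-3r/4$, and integers $v_i\in[0,4R]$ such that
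$$\frac1{8N}\le d_i\,g(v_i)\le\frac b{16N}\qquad(i\in\mathcal G),\tag{2}$$
$$\sum_{i\in\mathcal G}d_i\big(g(v_i+1)-g(v_i)\big)\le\frac{16R}T.\tag{3}$$

For $i<i'$ in $\mathcal G$, (2) gives $d_{i'}g(v_i)\ge b/(8N)$ and $d_{i'}g(v_{i'})\le b/(16N)$. Hence
$$g(v_i)\ge2g(v_{i'}),\qquad v_i>v_{i'},\qquad d_{i'}\big(g(v_i)-g(v_{i'})\big)\ge\frac b{16N}.\tag{4}$$

When $R$ is small, a function with $J$ kinks cannot satisfy both (3) and (4), and neither can a semialgebraic function of low complexity. Appendix B proves the lemma and these two statements.

## 5 Summary

The factor $\sqrt M$ in the regret of Tsallis-2 RFTL survives every learning-rate rule, but it is not inherent in the Swap test. Mixing $J$ leaders reduces it to $M^{1/(2J)}$ for fixed $J$, and a small flag register produces the mixture through a single convex two-copy cost. For unrestricted measurements, the minimax rate takes $\Theta(n)$ leaders, or $\Theta(\log\log n)$ ancilla qubits.

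We leave open the factor $\kappa$ in Theorem 6 and the factor of two in Corollary 9. It would also be useful to know the best trade-off between regret and the number of samples needed to evaluate the cost.

## References

- [ACH+18] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.
- [AM22] G. Androulakis, R. McGaha. A variational quantum algorithm for approximating convex roofs. arXiv:2203.02099.
- [BCWW01] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf. Quantum fingerprinting. Phys. Rev. Lett. 87, 2001.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BL26] A. Bansal, J. Liu. Online learning of quantum states under structure. arXiv:2608.05740.
- [BN01] A. Ben-Tal, A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.
- [BPR96] S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. J. ACM 43(6), 1996.
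- [CLW20] A. N. Chowdhury, G. H. Low, N. Wiebe. A variational quantum algorithm for preparing quantum Gibbs states. arXiv:2002.00055.
- [CSG+23] M. Consiglio et al. Variational Gibbs state preparation on NISQ devices. arXiv:2303.11276.
- [CW20] Y. Chen, X. Wang. More practical and adaptive algorithms for online quantum state learning. arXiv:2006.01013.
- [GHS19] U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. arXiv:1902.01903.
- [GMS26] S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177.
- [Haz16] E. Hazan. Introduction to online convex optimization. Found. Trends Optim. 2, 2016.
- [KP16] J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. JMLR 17, 2016.
- [LD19] D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019.
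- [vEK16] T. van Erven, W. Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS, 2016.
- [WLW21] Y. Wang, G. Li, X. Wang. Variational quantum Gibbs state preparation with a truncated Taylor series. Phys. Rev. Applied 16, 2021.

## A Analysis for Algorithm 1 and related upper bounds

We use two standard facts about a continuous convex function $f$ [Bha97]. The map $\omega\mapsto\operatorname{Tr}f(\omega)$ is convex, and $\operatorname{Tr}f(\omega)\ge\sum_if(\omega_{ii})$ in every orthonormal basis.

### A.1 Proof of Lemma 2

The formula $f(x)=\min_{Y\in\mathcal S_D}q(xY)$ shows that $f$ is continuous. By the span condition and Cauchy–Schwarz, $q(X)-\mu(\operatorname{Tr}X)^2$ is convex for some $\mu>0$. Partial minimization preserves convexity, so $f(x)-\mu x^2$ is convex. Hence $h$ is well defined, continuous and nondecreasing. It vanishes for $y\le\lambda_{\min}(C)$, and it is unbounded because $f$ has a subgradient at every $x>0$.

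For part 1, take an eigenbasis $\{|i\rangle\}$ of $\omega$ and put $X_i=\langle i|\Omega|i\rangle\ge0$. Then $\operatorname{Tr}X_i=\omega_{ii}$ and $\langle i|\Omega_B|i\rangle=\operatorname{Tr}BX_i$. Dropping the off-diagonal entries of each $\Omega_{B_k}$ gives
$$Q(\Omega)\ge\sum_iq(X_i)\ge\operatorname{Tr}f(\omega).$$
Equality holds for $\Omega=\sum_i|i\rangle\langle i|\otimes X_i$ with optimal $X_i$.

For part 2, choose $\tau$ so that $H=-\eta G_{t-1}-\tau I$ satisfies $\operatorname{Tr}h(H)=1$. By part 1, the leader minimizes $\operatorname{Tr}f(\omega)-\operatorname{Tr}H\omega$ over $\mathcal S_d$. In an eigenbasis of $H$, this is at least $\sum_i(f(\omega_{ii})-H_{ii}\omega_{ii})$. The state $h(H)$ attains equality and minimizes each summand. It is the only minimizer because $\operatorname{Tr}f$ is strongly convex. ∎

### A.2 An auxiliary regret bound

The next lemma is the usual RFTL argument [Haz16], applied to a shifted entropy. A related interpolation between Euclidean and entropic curvature appears in [GHS19]. Put $\phi(x)=(x+1/M)\ln(x+1/M)$, so that $\phi''(x)=1/(x+1/M)$.

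**Lemma 11.** Suppose that $f-\phi/\alpha$ is continuous and convex on $[0,1]$, and that the values of $\operatorname{Tr}f$ on $\mathcal S_d$ lie in an interval of length $\beta$. Let $\eta=\sqrt{\beta/(2\alpha T)}$. If each $\omega_t$ minimizes $\Psi_t(\omega)=\eta\operatorname{Tr}G_{t-1}\omega+\operatorname{Tr}f(\omega)$ to within $\varepsilon$, then
$$R_T\le2\sqrt{2\alpha\beta T}+2T\sqrt{\alpha\varepsilon}.$$

*Proof.* Let $0\le E\le I$ with $\operatorname{Tr}E^2\le M$, and let $\Delta$ be Hermitian. Work in an eigenbasis of $Z=\omega+I/M$, with eigenvalues $z_i$. Then
$$\frac{d^2}{d\xi^2}\operatorname{Tr}\phi(\omega+\xi\Delta)\Big|_{\xi=0}=\sum_{i,j}|\Delta_{ij}|^2\frac{\ln z_i-\ln z_j}{z_i-z_j}\ge\sum_{i,j}\frac{2|\Delta_{ij}|^2}{z_i+z_j}\ge\frac{(\operatorname{Tr}E\Delta)^2}{\operatorname{Tr}E^2Z}.$$
The equality is the divided-difference formula [Bha97], with the quotient read as $1/z_i$ when $z_i=z_j$. The first inequality compares the logarithmic and arithmetic means, and the second is Cauchy–Schwarz.

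Since $\operatorname{Tr}E^2Z\le2$, the function $\Psi_t(\omega)-(\operatorname{Tr}E\omega)^2/(4\alpha)$ is convex on $\mathcal S_d$. The exact minimizer $\omega_t^*$ therefore satisfies
$$\Psi_t(\omega)-\Psi_t(\omega_t^*)\ge\frac{(\operatorname{Tr}E(\omega-\omega_t^*))^2}{4\alpha}\qquad(\omega\in\mathcal S_d).\tag{5}$$
In particular, $|\operatorname{Tr}E_t(\omega_t-\omega_t^*)|\le2\sqrt{\alpha\varepsilon}$.

Put $\delta_t=\operatorname{Tr}E_t(\omega_t^*-\omega_{t+1}^*)$. Adding (5) for $\Psi_t$ at $\omega_{t+1}^*$ and for $\Psi_{t+1}$ at $\omega_t^*$ gives $\eta|\delta_t|\ge\delta_t^2/(2\alpha)$. Thus $|\delta_t|\le2\alpha\eta$.

The be-the-leader inequality [Haz16] states that $\sum_t\operatorname{Tr}\nabla_t(\omega_{t+1}^*-\rho)\le\beta/\eta$ for every state $\rho$. By convexity of the losses, the regret against $\rho$ is at most
$$\sum_t\operatorname{Tr}\nabla_t(\omega_t-\rho)\le2T\sqrt{\alpha\varepsilon}+2\alpha\eta T+\beta/\eta.$$
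Substituting $\eta$ completes the proof. ∎

### A.3 Proof of Theorem 3

For $Q_J$, the function $q$ depends only on the diagonal entries $x_j\ge0$ of $X$. Minimizing $q(X)-y\operatorname{Tr}X$ entry by entry gives
$$h(y)=\sum_{j=0}^{J-1}x_j(y),\qquad x_j(y)=m^{-j}(j+y/2)_+.$$
If $x_j(y)>0$ and $j\le J-2$, then $j+1+y/2>1$, and so $m^{-j}\le m\,x_{j+1}(y)$. For the last index, $m^{-(J-1)}=m/M$. Away from the kinks we obtain
$$h'(y)=\frac12\sum_{j:\,x_j(y)>0}m^{-j}\le\frac m2\left(h(y)+\frac1M\right).$$

On $(0,\infty)$, the derivative $f'$ is the inverse of $h$, and it is continuous and piecewise linear. Hence $f''\ge(2/m)\phi''$ outside finitely many points, and Lemma 11 applies with $\alpha=m/2$. Since $-2(J-1)x\le f(x)\le x^2$, we may take $\beta=2J-1$. By Lemma 2, the prediction of Algorithm 1 minimizes $\Psi_t$ to within $\varepsilon$. Lemma 11 now gives the stated bound. ∎

### A.4 Proof of Theorem 8(a)

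We use the standard representation of a power by repeated squaring [BN01]. For Hermitian $X$ on $\mathbb C^{2s+1}$, put $a_0=2s\operatorname{Re}X_{1,2}$ and $a_i=2sX_{2i,2i}$ for $1\le i\le s$. Define
$$\pi(X)=\sum_{i=1}^s\left[(2sX_{2i-1,2i-1}-\operatorname{Tr}X)^2+(2s\operatorname{Re}X_{2i-1,2i}-a_{i-1})^2\right],$$
$$q_\Gamma(X)=(\operatorname{Tr}X)^2+Ma_s^2-pa_0+\Gamma\pi(X).$$
Every real linear functional of $X$ has the form $\operatorname{Tr}BX$ with $B$ Hermitian. So for each $\Gamma\ge0$, the function $q_\Gamma$ comes from a Swap-test cost. Let $f_\Gamma$ be the function that Lemma 2 associates with it.

**The constrained problem.** Suppose that $X\ge0$, $\operatorname{Tr}X=x>0$ and $\pi(X)=0$. Put $\xi=a_0/x$. The $2\times2$ principal minors give $xa_i\ge a_{i-1}^2$, and hence $a_i\ge x\xi^{2^i}$. The trace gives $\sum_{i=1}^sa_i\le sx$, so $|\xi|\le1$.

Conversely, for any $\xi\in[0,1]$, equality $a_i=x\xi^{2^i}$ is attained by the block-diagonal matrix with blocks
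$$\frac x{2s}\begin{pmatrix}1&\xi^{2^{i-1}}\\ \xi^{2^{i-1}}&\xi^{2^i}\end{pmatrix}\qquad(1\le i\le s)$$
and the remaining trace in its last diagonal entry. Negative $\xi$ is never optimal. With $\theta=1/(p-1)\le1/3$, the minimum of $q_\Gamma$ under these constraints is therefore
$$f_\infty(x)=x^2+\min_{0\le\xi\le1}(Mx^2\xi^p-px\xi)=x^2+\begin{cases}Mx^2-px,&x\le1/M,\\-(p-1)x(Mx)^{-\theta},&x\ge1/M.\end{cases}$$

This function is continuously differentiable. Its second derivative exceeds $2M$ on $(0,1/M)$ and exceeds $(1-\theta)M^{-\theta}/x$ on $(1/M,1)$. Also, $-px\le f_\infty(x)\le x^2$. Thus $f_\infty$ satisfies the hypotheses of Lemma 11 with $\alpha=\frac32M^\theta$ and $\beta=p+1\le\frac54p$.

**A finite penalty.** By compactness of $\{X\ge0:\operatorname{Tr}X=x\}$, the values $f_\Gamma(x)$ increase to $f_\infty(x)$ as $\Gamma\to\infty$. By Dini's theorem, the convergence is uniform on $[0,1]$. For every $G_{t-1}$, the leader for $f_\Gamma$ minimizes the objective for $f_\infty$ to within $\varepsilon_\Gamma=d\max_{[0,1]}(f_\infty-f_\Gamma)$. Lemma 11 gives
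$$R_T\le\sqrt{15\,pM^\theta T}+2T\sqrt{\alpha\varepsilon_\Gamma},$$
which is at most $4\sqrt{pM^\theta T}$ for large $\Gamma$. The same construction works in any larger ancilla dimension. ∎

## B Analysis for the lower bounds and related results

### B.1 Proof of Lemma 10

**The adversary.** For $1\le i\le N$, let group $i$ consist of two diagonal projectors $P_i$ and $P_i'$ of rank $d_i$. All $2N$ projectors are mutually orthogonal, which is possible because $2\sum_id_i\le4b^{N-1}\le M$. In round $t$ put
$$w_i=\operatorname{Tr}(P_i+P_i')\omega_t,\qquad z_i=\operatorname{Tr}(P_i-P_i')\omega_t,\qquad Z_t=\sum_iz_i,\qquad U_t=\{i:w_i<1/(2N)\}.$$
The adversary plays $\ell_t(z)=1-z$ and
$$E_t=\frac12\sum_{i\in U_t}(P_i+P_i')+\frac12\begin{cases}\sum_iP_i,&t\text{ odd},\\ \sum_iP_i',&t\text{ even}.\end{cases}$$
Then $0\le E_t\le I$, its rank is at most $M$, and $-G_{t-1}=E_1+\dots+E_{t-1}$.

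Let $u_i(t)$ count the rounds $t'<t$ with $i\in U_{t'}$. The eigenvalue of $-G_{t-1}$ on $P_i'$ is $\frac12(u_i(t)+\lfloor(t-1)/2\rfloor)$. On $P_i$ it is the same for odd $t$, and larger by $1/2$ for even $t$. By monotonicity, $z_i=0$ in odd rounds and $z_i\ge0$ in even rounds.

**The regret.** In every round, the half of group $i$ that appears in the second term of $E_t$ has weight $(w_i-z_i)/2$. Therefore
$$\operatorname{Tr}E_t\omega_t\le\frac{|U_t|}{4N}+\frac{1-Z_t}4.$$
Let $u=\max_iu_i(T+1)$, so that $\sum_t|U_t|\le Nu$. For a maximizing $i$, a basis state $\rho$ in $P_i$ has $\sum_t\operatorname{Tr}E_t\rho\ge u/2+T/4$. Subtracting the learner's total gives
$$u+\sum_tZ_t\le4R.$$

**A good round.** At most $4Nu/r\le T/16$ rounds have $|U_t|>r/4$. There are at least $T/3$ even rounds, so at least $T/4$ even rounds have $|U_t|\le r/4$. One of these has $Z_t\le16R/T\le r/(16N)$. Fix this round and discard three kinds of groups:

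- those in $U_t$, of which there are at most $r/4$;
- those with $z_i>1/(4N)$, of which there are at most $4NZ_t\le r/4$;
- those with $\operatorname{Tr}P_i'\omega_t>b/(16N)$, of which there are at most $16N/b\le r/4$.

Let $\mathcal G$ be the set of remaining groups. Each has $\operatorname{Tr}P_i'\omega_t=(w_i-z_i)/2\ge1/(8N)$. Set $v_i=u_i(t)\le4R$ and $y_0=(t-2)/4$. Then $\operatorname{Tr}P_i'\omega_t=d_ig(v_i)$ and $z_i=d_i(g(v_i+1)-g(v_i))$. This gives (2) and (3). ∎

### B.2 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Put
$$\lambda=\frac{\log M}J\ge13,\qquad m=2^\lambda,\qquad r=1+\lfloor J/\lambda\rfloor,\qquad N=J+r,\qquad b=\lfloor m/8\rfloor.$$
Then $N/r\le1+\kappa\le2\kappa$ and $b\ge m/9$. Also $b\ge2^{\lambda-3}-1\ge64(1+\lambda)\ge64N/r$, and
$$4b^{N-1}\le(4b)^{N-1}\le2^{(\lambda-1)J(1+1/\lambda)}\le M.$$
If $R=R_T>rT/(256N)$, we are done. Otherwise apply Lemma 10.

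By (1), $g$ is a sum of at most $J$ functions $(\alpha_jv-\tau_j)_+$ with $\alpha_j\ge0$. If it has $J$ kinks, it vanishes at the leftmost one. So at most $J-1$ kinks lie in $\{g>0\}$.

The points $v_i$ with $i\in\mathcal G$ are distinct and lie in $\{g>0\}$. They delimit at least $N-3r/4-1$ consecutive gaps, so at least $r/4$ gaps have no interior kink. Let $[v_{i'},v_i]$ be such a gap. Its length is a positive integer and $g$ is affine on it. By (4),
$$d_{i'}\big(g(v_{i'}+1)-g(v_{i'})\big)\ge\frac b{16N(v_i-v_{i'})}.$$
The gap lengths sum to at most $4R$. By (3) and Cauchy–Schwarz,
$$\frac{16R}T\ge\frac b{16N}\cdot\frac{(r/4)^2}{4R}.$$
Consequently $R\ge\frac r{128N}\sqrt{NbT}\ge\frac1{768\kappa}\sqrt{JmT}$. ∎

*Proof of Corollary 7.* Put $k=\log(K/\log M)\ge5$. For the upper bound, take $J=\lceil(\log M)/(k-4)\rceil\le2\log M$. Then $m\le K/(16\log M)$. Theorem 3 and Proposition 5 give a $J$-leader learner with $R_T\le\sqrt{8JmT}\le\sqrt{KT}$.

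For the lower bound, we may assume $J\le(\log M)/13$. Since $\kappa^2\le\log M$, the condition on $T$ gives $T/(1536\kappa)>\sqrt{KT}$. With $\lambda=(\log M)/J\ge\kappa$, Theorem 6 then forces
$$1536^2K\ge\frac{J2^\lambda}{\lambda^2}=\frac{2^\lambda}{\lambda^3}\log M.$$
Thus $\lambda=O(k)$, that is, $J=\Omega((\log M)/k)$. Together with $J\ge1$, this proves the claim. ∎

### B.3 An auxiliary lemma on algebraic curves

The next lemma says that a curve of low degree cannot imitate an exponential over many scales. Its proof is the dominant-term argument familiar from Newton polygons.

**Lemma 12.** Let $P(x,y)$ be a nonzero real polynomial of degree at most $\nu$, where $\nu\ge1$, that vanishes at $(x_1,y_1),\dots,(x_H,y_H)\in\mathbb R^2$. Suppose that all $x_k$ are positive, that $x_k\ge2x_{k+1}$, and that $\mu\le|y_k-y_l|\le\Lambda\mu$ for $k\ne l$, where $\mu>0$ and $\Lambda\ge1$. Then $H\le6\nu^3\log(6\Lambda)$.

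*Proof.* Write $P=\sum_{i=0}^\nu p_i(y)x^i$ and omit the zero polynomials $p_i$. The others have at most $\nu(\nu+1)$ complex roots in total. Each root is at distance less than $\mu/2$ from at most one $y_k$. Discard those indices $k$.

For remaining indices $k,l$ and any root $\zeta$, we have $|y_k-\zeta|\le|y_l-\zeta|+\Lambda\mu\le3\Lambda|y_l-\zeta|$. Hence
$$0<|p_i(y_k)|\le(3\Lambda)^\nu|p_i(y_l)|.$$

For each remaining $k$, the nonzero terms $p_i(y_k)x_k^i$ sum to zero. Label $k$ by the ordered pair $(i,j)$ indexing the largest and second largest terms in modulus. The ratio of these two moduli lies in $[1,\nu]$. If $k$ and $l$ have the same label, comparing their ratios gives
$$2^{|k-l|}\le\max\{x_k/x_l,\,x_l/x_k\}^{|i-j|}\le\nu(3\Lambda)^{2\nu}\le(6\Lambda)^{2\nu}.$$
So each of the at most $\nu(\nu+1)$ labels is used at most $1+2\nu\log(6\Lambda)$ times. Including the discarded indices,
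$$H\le\nu(\nu+1)\big(2+2\nu\log(6\Lambda)\big)\le6\nu^3\log(6\Lambda).\qquad∎$$

### B.4 Proof of Theorem 8(b)

We use the following case of effective quantifier elimination [BPR96].

> Let $\Pi(z,u)$ be a real polynomial of degree at most four, with $z\in\mathbb R$ or $z\in\mathbb R^2$, and $u\in\mathbb R^k$, $k\ge1$. Then $\{z:\exists u\ \Pi(z,u)=0\}$ is a Boolean combination of sign conditions on $2^{O(k)}$ polynomials of degree $2^{O(k)}$. The implied constants are absolute.

**Applying the adversary.** Write $R=R_T$. An adversary that rewards one of two basis states uniformly at random shows that $R\ge\sqrt T/4$, by Khintchine's inequality. We may assume $R\le T/256$.

Let $N$ be the largest integer with $4\cdot64^{N-1}\le M$. Then $N\ge1$ and $\log M<6N+2\le8N$. Apply Lemma 10 with $r=N$ and $b=64$, obtaining $g$ and a set $\mathcal G$ with $|\mathcal G|\ge N/4$. Put
$$\delta=1024R/T,\qquad S=\{v\in\mathbb R:g(v+1)\le(1+\delta)g(v)\}.$$

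**The complexity of $g$.** By Lemma 2, $g(v)=h(y(v))$, where $y(v)$ is affine and $h$ belongs to the cost used in the selected round. We have $x=h(y)$ exactly when $x=\operatorname{Tr}X$ for a minimizer $X\ge0$ of the convex function $q(X)-y\operatorname{Tr}X$. The optimality conditions are $\nabla q(X)-yI\ge0$ and $\operatorname{Tr}[X(\nabla q(X)-yI)]=0$. Therefore $x=g(v)$ if and only if there are complex square matrices $V,W$ on the ancilla with
$$\operatorname{Tr}VV^\dagger=x,\qquad\nabla q(VV^\dagger)-y(v)I=WW^\dagger,\qquad W^\dagger V=0.$$

Since $\nabla q$ is affine, these equations are quadratic, with at most $4D^2$ auxiliary real variables. Summing the squares of their real and imaginary parts gives a single equation of degree at most four. The set $S$ has a description of the same kind: take two copies of the system, for $x=g(v)$ and $x'=g(v+1)$, and add $(1+\delta)x-x'=\xi^2$ with a real slack variable $\xi$.

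Quantifier elimination now gives an integer $\nu=2^{O(D^2)}$ with two properties.

- The set $S$ is a union of at most $\nu$ intervals, possibly degenerate.
- The graph of $g$ lies in the zero set of a nonzero polynomial of degree at most $\nu$. Indeed, the graph has empty interior, so at each of its points some nonzero polynomial in its description vanishes. Take the product of these polynomials.

**Many separated points on the graph.** By (2) and (3),
$$\sum_{i\in\mathcal G}\left(\frac{g(v_i+1)}{g(v_i)}-1\right)\le\frac{128NR}T=\frac{N\delta}8.$$
The summands are nonnegative, so at least $N/8$ of the points $v_i$, $i\in\mathcal G$, lie in $S$. One interval of $S$ therefore contains
$$H\ge\frac N{8\nu}\ge\frac{\log M}{64\nu}$$
of them. Call these points $y_1>\dots>y_H$ and put $x_k=g(y_k)>0$. By (4), $x_k\ge2x_{k+1}$.

All integers between $y_{k+1}$ and $y_k$ lie in $S$, so $2\le(1+\delta)^{y_k-y_{k+1}}$. Hence the $y_k$ are separated by at least $\mu=1/(2\delta)$. Their diameter is at most $4R=\Lambda\mu$, where $\Lambda=8192R^2/T\ge1$. Lemma 12 gives
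$$\frac{\log M}{64\nu}\le6\nu^3\log\frac{49152R^2}T.$$
Thus $R\ge\frac1{256}M^{1/(768\nu^4)}\sqrt T$. Since $768\nu^4\le2^{cD^2}$ for an absolute constant $c$, the theorem follows. ∎
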